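# TIGHT ELEMENTARY BOUNDS ON COMPLETE TRAINING SETS FOR RELATIONAL GNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relational graph neural networks (R-GNNs) for planning are trained on small instances and run on large ones. A recent finite cover theorem supports this practice: with max aggregation, some finite training set contains, for each object of each instance, a twin that the encoder treats identically under all weights. Its proof bounds the number of examples by a tower of exponentials whose height grows with the number $L$ of layers. It gives no bound on the number $N$ of objects, and it leaves out the readout. We address all three points. For Boolean R-GNNs, $2^{O(L)}$ examples suffice for every instance class. Moreover, $N\le 2^{O(L)}$ when initial states are unrestricted, and $N\le 2^{2^{O(L)}}$ for classes specified by types, mutex groups and stacks. All three bounds are optimal up to the constant in the exponent. Instances of these sizes also cover every decision of the policy, for symbolic rules and for ReLU readouts of fixed precision. The tower collapses even for real embeddings and arbitrary message and update functions, where four exponentials are sufficient and necessary.

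## 1 INTRODUCTION

A general policy must work on planning instances with any number of objects, although it is learned from a few small ones. R-GNNs often achieve this (Ståhlberg et al., 2022), and Anonymous (2027) offers an explanation for networks with max aggregation. Call a training set *complete* if every object of every instance has a twin in it. Their Theorem 2 states that every instance class has a finite complete training set, so that the instances with at most $N$ objects are complete for some $N$.

That work leaves three questions open. *How many examples are needed?* Its proof takes one example per color of a color refinement, and the number of colors is non-elementary in $L$. *How large must the instances be?* Bounds are known only for Gripper and Ferry. *Is the policy covered too?* The readout sums over all objects, and the theorem says nothing about these sums.

We answer the first question by replacing colors with a much coarser summary. Color refinement remembers everything an object sees, whereas a network of fixed size remembers little, and its weights can be set in only a limited number of essentially different ways. For the other two questions, we shrink a large state while preserving these summaries, the invariants of the domain, and the signs of the linear forms that the readout evaluates.

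Our contributions are:

- An **elementary cover theorem** (Section 4) with the original notion of completeness. It bounds the number of examples for every class, and bounds $N$ for classes defined by common planning invariants.
- **Lower bounds** of the same exponential height for each upper bound of that theorem (Section 4.3).
- A **cover theorem for policies** (Section 5): networks that rank successors alike on instances of bounded size do so on all instances.

## 2 BACKGROUND

**Planning.** A domain consists of finitely many predicates, of any arity, and STRIPS action schemas. An instance $P$ adds a finite nonempty set $\mathcal O$ of objects, an initial state and a goal $g$. As in Anonymous (2027), $g$ is a single atom and $\mathsf{object}(o)$ holds for every object. Types are static unary predicates. An *example* of a class $\mathcal Q$ is a pair $(P,s)$ with $P\in\mathcal Q$ and $s$ reachable in $P$. A *training set* is a finite set of examples, taken up to renaming of objects. We write $\mathcal Q_{all}$ for the class of all instances of the domain.

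**Growth rates.** Let $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. Asymptotic notation refers to $L\to\infty$. Hidden constants may depend on the domain, the architecture and the number $c$ of Section 4.2, but not otherwise on $\mathcal Q$.

## 3 RELATIONAL GNNS WITH MAX AGGREGATION

**Input.** The set $\mathrm{Input}(s,g)$ consists of the atoms of $s$ and a copy of the goal atom, whose predicate $p$ is renamed to $p_{g,t}$ if the goal holds and to $p_{g,f}$ if not. Nullary atoms send no messages and are omitted. A *position* is a pair $(p,i)$ of an input predicate $p$, of arity $\kappa_p$, and an index $i\le\kappa_p$. An object *occupies* $(p,i)$ once for each $p$-atom having it as $i$-th argument. Let $q$ be the number of positions and $\kappa$ the largest arity.

**Encoder.** Embeddings have dimension $k$ and start at $\mathbf x^{(0)}(o)=\mathbf 0$. In layer $t$, an atom $p(o_1,\dots,o_{\kappa_p})$ sends to $o_i$ the message
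$$M_{t,p,i}\big(\mathbf x^{(t-1)}(o_1),\dots,\mathbf x^{(t-1)}(o_{\kappa_p})\big)\in\mathbb R^d .$$
If $S^{(t)}(o)$ is the set of messages that $o$ receives, then
$$\mathbf x^{(t)}(o)=U_t\big(\mathbf x^{(t-1)}(o),\ \max S^{(t)}(o)\big),$$
with the maximum taken in each coordinate.

**Architectures.** An *architecture* fixes $k$, $d$ and the functions allowed for $M$ and $U$. We call a choice $\theta$ of these functions the *weights*, and distinguish four kinds of architecture.

1. Embeddings lie in $\{0,1\}^k$ and all layers use the same functions. This includes the Boolean R-GNN of Anonymous (2027).
2. Embeddings lie in $\{0,1\}^k$ and layers may differ, as in the appendix of that paper.
3. Embeddings are real, and all layers use the same ReLU MLPs, with $W$ real weights and biases in total.
4. Embeddings are real, and the functions are arbitrary and may differ between layers.

**Twins.** Two objects, possibly of different examples, are *twins* if, for all weights, they have the same embedding and the same message set in every layer. Their aggregates then agree too. A training set is *complete* for $\mathcal Q$ if it contains a twin of each object of each example of $\mathcal Q$. Let $N(\mathcal Q,L)$ be the least $N$ such that the examples with at most $N$ objects are complete.

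## 4 SMALL COMPLETE TRAINING SETS

Section 4.1 introduces the summary that replaces colors, Section 4.2 describes the classes for which we bound $N$, and Section 4.3 states the bounds.

### 4.1 SIGNATURES THAT SUFFICE

A *pattern* over a set $Z$ is a tuple $(p,i,z_1,\dots,z_{\kappa_p})$, where $(p,i)$ is a position and all $z_j\in Z$. Let $\mathrm{Pat}(Z)$ be the set of patterns.

**Definition 1 (Skeletons).** A *skeleton* consists of finite sets $Z_0,\dots,Z_L$ with $|Z_0|=1$, and maps $\delta_t$ that take an element of $Z_{t-1}$ and a nonempty subset of $\mathrm{Pat}(Z_{t-1})$ to an element of $Z_t$. On an input $I$, it starts from $z^{(0)}(o)\in Z_0$ and computes
$$\Pi^{(t)}(o)=\big\{(p,i,z^{(t-1)}(o_1),\dots,z^{(t-1)}(o_{\kappa_p})) : p(o_1,\dots,o_{\kappa_p})\in I,\ o_i=o\big\},$$
$$z^{(t)}(o)=\delta_t\big(z^{(t-1)}(o),\Pi^{(t)}(o)\big).$$
It *simulates* $\theta$ if there are maps $v_t$ such that $\mathbf x^{(t)}(o)=v_t(z^{(t)}(o))$ for all inputs, objects and layers.

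The *colors* of Anonymous (2027) come from the skeleton in which $\delta_t$ returns its pair of arguments. This one skeleton simulates all weights, but it is enormous. We use a family $\mathcal F$ of small skeletons instead. The *signature* of $o$ lists the sets $\Pi^{(t)}(o)$ for all $t$ and all members of $\mathcal F$. It can be written with
$$\beta=\sum_{\mathcal F}\ \sum_{t=1}^{L}|\mathrm{Pat}(Z_{t-1})|$$
bits.

**Proposition 1 (Short signatures, proof in Appendix A.1).** *For every architecture and every $L$, there is a family $\mathcal F$ such that each $\theta$ is simulated by a member of $\mathcal F$ and $\beta$ is bounded as in Table 1. Objects with equal signatures are twins.*

Table 1: The quantities in the upper bounds ($\beta$) and lower bounds ($R$).

| kind | $\beta$ | $R$ |
|---|---|---|
| 1. Boolean, shared | $O(L)$ | $L-4$ |
| 2. Boolean, unshared | $2^{O(L)}$ | $2^{\Omega(L)}$ |
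| 3. real, shared ReLU | $2^{O(L^{W+1})}$ | $2^{\Omega(L^r)}$, for any prescribed $r$ |
| 4. real, arbitrary | $\exp_3(O(L))$ | $\exp_3(\Omega(L))$ |

### 4.2 CLASSES DEFINED BY INVARIANTS

No bound on $N$ holds for all classes, because a class may contain only huge instances. We therefore ask that legal states remain legal under a careful form of shrinking.

**Definition 2 (Closed classes).** Let $c\ge1$, and let $(P,s)$ be an example. Let $\tilde{\mathcal O}\subseteq\mathcal O$ contain the arguments of $g$ and any constants of the domain. A state $\tilde s$ over $\tilde{\mathcal O}$ is a *$c$-reduct* of $s$ if the following hold.

- (R1) It has the same nullary atoms as $s$, and at most as many atoms of each predicate.
- (R2) Each $o\in\tilde{\mathcal O}$ occupies the same positions in both states. If $o$ occupies a position $n\le c$ times in $s$, it does so at most $n$ times in $\tilde s$.
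- (R3) For each set of positions, $\tilde{\mathcal O}$ contains all, or at least $c$, of the objects that occupy exactly these positions in $s$.
- (R4) Every binary predicate whose atoms form disjoint directed paths in $s$ does so in $\tilde s$.

A class is *$c$-closed* if every such $\tilde s$ is reachable in one of its instances with objects $\tilde{\mathcal O}$ and goal $g$.

By definition, reducts preserve the following kinds of statements, for $n\le c$:

- typing conditions;
- "every object of this type occupies these positions at most $n$ times in total", or "at least once";
- "at most $n$ atoms of these predicates hold", or "at least one";
- "there are at least, at most, or exactly $n$ objects of this type";
- "this predicate forms stacks".

If the actions preserve a list of such statements, then the instances with a well-typed goal whose initial states satisfy the list form a $c$-closed class. In particular, the classes of all legal Gripper, Ferry and Blocksworld instances are 2-closed.

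### 4.3 UPPER AND LOWER BOUNDS

**Theorem 1 (Elementary cover, proof in Appendix A.3).** *Fix a domain and an architecture, and let $\beta$ be as in Proposition 1. Then:*

*(a) every class $\mathcal Q$ has a complete training set with at most $2^{\beta}$ examples;*

*(b) $N(\mathcal Q_{all},L)\le 2^{O(\beta)}$;*

*(c) $N(\mathcal Q,L)\le 2^{2^{O(\beta)}}$ for every $c$-closed class $\mathcal Q$.*

None of these exponentials can be removed.

**Theorem 2 (Tightness, proof in Appendix A.4).** *For each of the four kinds, and for each $r\ge1$ in kind 3, there are a domain with predicates of arity at most two and an architecture of that kind such that, for all large $L$ and with $R$ as in Table 1:*

*(a) every complete training set for $\mathcal Q_{all}$ has at least $2^R$ examples;*

*(b) $N(\mathcal Q_{all},L)\ge 2^R$;*

*(c) $N(\mathcal Q,L)\ge 2^{2^R}$ for a fixed 1-closed class $\mathcal Q$.*

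For the Boolean R-GNN, the three worst cases are thus $2^{\Theta(L)}$, $2^{\Theta(L)}$ and $2^{2^{\Theta(L)}}$.

**What this means for expressiveness.** With sum aggregation, one-dimensional embeddings match color refinement (Amir et al., 2023; Bravo et al., 2024). Max aggregation falls far short of its own color refinement, even if the network may be chosen for the pair of objects at hand.

**Corollary 1 (Inseparable colors, proof in Appendix A.5).** *Fix a domain with a binary predicate. For all large $L$, some state has two objects with different round-$L$ colors that receive equal embeddings in every $L$-layer encoder with message dimension $d\le\exp_{L-4}(1)$, whatever its embedding dimension and functions.*

## 5 SMALL INSTANCES COVER THE POLICY

**Readouts.** Consider an architecture of kind 1. Let $\mathbf n(s)\in\mathbb N^{2^k}$ count the objects with each final embedding, and let $\mathbf E(s)$ be the sum of the final embeddings. Anonymous (2027) judges a transition $s\to s'$ in two ways. Symbolic rules read its *effect pattern* $\operatorname{sgn}(\mathbf n(s')-\mathbf n(s))$. The neural policy computes a logit $\rho(s,s')=\mathrm{MLP}_R(\mathbf E(s),\mathbf E(s'))$ and moves to a successor with the largest logit.

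We take $\mathrm{MLP}_R$ to be an exactly evaluated ReLU network whose weights come from a finite set of rationals, such as the 32-bit floats. Its shape and this set are part of the architecture. The encoder weights remain unrestricted.

**Choices.** A *choice* is an example $(P,s)$ with two applicable actions, possibly equal, leading to $s_1$ and $s_2$. Its *outcome* consists of the two effect patterns and the signs of $\rho(s,s_1)$, $\rho(s,s_2)$ and $\rho(s,s_1)-\rho(s,s_2)$. A training set is *policy-complete* if, for every choice in $\mathcal Q$, it contains one choice that has the same outcome under all encoder and readout weights.

**Theorem 3 (Policy cover, proof in Appendix A.3).** *For an architecture of kind 1:*

*(a) every class has a policy-complete training set with $O(1)$ examples;*

*(b) for $\mathcal Q_{all}$, the examples with at most $2^{O(L)}$ objects are complete and policy-complete;*

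*(c) for a $c$-closed class, the same holds with $2^{2^{O(L)}}$ objects.*

Call a transition *good* if it begins a shortest plan.

**Corollary 2 (Transfer, proof in Appendix A.3).** *Let $T$ be policy-complete for $\mathcal Q$.*

*(a) Two networks that rank the successors of each state of $T$ alike do so in every example of $\mathcal Q$.*

*(b) Suppose some network of the architecture gives positive logits to exactly the good transitions of $\mathcal Q$. Then every network that does so on $T$ does so on $\mathcal Q$, and its policy is optimal on every solvable instance.*

**Limits.** Our bounds describe worst-case growth in $L$, and their constants are very large. They do not certify training sets of practical size, and for Gripper and Ferry the direct arguments of Anonymous (2027) give far smaller instances. Reducts need not preserve symmetric or connected road maps, or transitive orders. Some restriction on the readout weights is necessary: with unbounded biases the logit can be $|\mathcal O|-n$ for any $n$, so instances of different sizes never have the same outcomes.

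## 6 RELATED WORK

**Size generalization.** The closest work is Anonymous (2027), from which we take the network, patterns, twins, completeness and effect patterns. Yehudai et al. (2021) trace failures on large graphs to local structures missing from training. Wittig et al. (2026) obtain approximate guarantees from finite metric covers under Lipschitz control of the network. Our covers are exact and place no bound on the encoder weights.

**Max aggregation.** Kuusisto & Lutz (2026) survey its connections to modal logic and distributed computing, including emptiness tests for a given network. The observation that a $d$-dimensional maximum has $d$ witnesses appears in Qi et al. (2017). Dai et al. (2026) use it to show that computing a certain Boolean function of depth-$L$ types takes tower width. We use it for kind 4. Corollary 1 has the stronger quantifier order, since a single pair of objects defeats all networks.

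**Small models.** Theorem 1(b) adapts filtration from modal logic (Blackburn et al., 2001). Balancing atom types by linear equations, and forcing doubly exponential models with a counter on a binary tree, are techniques from two-variable logic with counting (Grädel et al., 1997; Pratt-Hartmann, 2005). So is the exchange of edges to remove cycles (Charatonik & Witkowski, 2013). Our use of the Steinitz lemma follows Eisenbrand & Weismantel (2018). Small-model theorems preserve one formula, whereas we preserve the computations of all networks of an architecture at once.

## 7 CONCLUSION

Complete training sets for max-aggregation R-GNNs have elementary size, and the number of exponentials is determined by the kind of architecture. For classes given by common planning invariants, the required instances have elementary size as well, and for Boolean R-GNNs they also determine the policy. It remains open which natural conditions on a domain bring these bounds down to practical values.

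## REFERENCES

T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

Anonymous. Extracting symbolic general policies from Boolean relational GNNs. Submitted to *ICLR*, 2027.

P. Blackburn, M. de Rijke, and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

C. Bravo, A. Kozachinskiy, and C. Rojas. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.

W. Charatonik and P. Witkowski. Two-variable logic with counting and trees. *LICS*, 2013.

X. Dai, Y. Li, B. Lin, and Y. Zhai. Can graph neural networks learn colorful $k$-path? arXiv:2612.05095, 2026.

F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *SODA*, 2018.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

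E. Grädel, M. Otto, and E. Rosen. Two-variable logic with counting is decidable. *LICS*, 1997.

V. Grinberg and S. Sevast'yanov. Value of the Steinitz constant. *Functional Analysis and Its Applications*, 14, 1980.

A. Kuusisto and C. Lutz. Where modal logic meets machine learning: Graph neural networks. arXiv:2612.02011, 2026.

I. Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. *Journal of Logic, Language and Information*, 14, 2005.

C. Qi, H. Su, K. Mo, and L. Guibas. PointNet: Deep learning on point sets for 3D classification and segmentation. *CVPR*, 2017.

S. Ståhlberg, B. Bonet, and H. Geffner. Learning general optimal policies with graph neural networks: Expressive power, transparency, and limits. *ICAPS*, 2022.

S. Wittig, A. Vasileiou, R. Nerem, T. Stoll, F. Geerts, Y. Wang, and C. Morris. Which algorithms can graph neural networks learn? arXiv:2602.13106, 2026.

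G. Yehudai, E. Fetaya, E. Meirom, G. Chechik, and H. Maron. From local structures to size generalization in graph neural networks. *ICML*, 2021.

## A PROOFS

Appendix A.1 constructs the skeletons. Appendix A.2 shows how to shrink a state, and Appendix A.3 derives the upper bounds. Appendices A.4 and A.5 prove the lower bounds and Corollary 1.

### A.1 PROOF OF PROPOSITION 1

*Equal signatures give twins.* Fix $\theta$ and a member of $\mathcal F$ that simulates it. The sets $\Pi^{(t)}(o)$ determine the values $z^{(t)}(o)$ recursively, and hence the embeddings of $o$. They also determine its message sets, since $S^{(t)}(o)$ is the image of $\Pi^{(t)}(o)$ under
$$\mu_t(p,i,z_1,\dots,z_{\kappa_p})=M_{t,p,i}\big(v_{t-1}(z_1),\dots,v_{t-1}(z_{\kappa_p})\big).\tag{1}$$

*Kinds 1 and 2.* Let $Z_0=\{\mathbf 0\}$ and $Z_t=\{0,1\}^k$ for $t\ge1$, and let $v_t$ be the identity. There are at most $q'=q2^{k\kappa}$ patterns. A layer acts through a table that maps an embedding and a set of patterns to an embedding, and there are at most $A=(2^k)^{2^{k+q'}}$ tables.

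For kind 1, take one skeleton per table, used in all layers, so that $\beta\le Aq'L$. For kind 2, take one per sequence of $L$ tables, so that $\beta\le A^Lq'L$.

*Kind 3.* Let $\Lambda_j$ be the set of integer polynomials in the $W$ weights that have degree at most $j$ and whose coefficients have absolute values summing to at most $W^j$. These sets increase with $j$ and contain $0$. If the inputs of a neuron are given by members of $\Lambda_j$, then its preactivation is given by a member of $\Lambda_{j+1}$. A ReLU returns its argument or $0$, and a maximum returns one of its arguments.

Let $h$ be the largest number of affine layers in a message MLP plus the number in the update MLP, and put $\ell=hL$. Every selection made by a ReLU or a maximum is determined by the signs at $\theta$ of the differences $f-f'$ with $f,f'\in\Lambda_\ell$, where we break ties by a fixed order on $\Lambda_\ell$. Given this sign vector, we can therefore run the encoder on polynomials. This defines a skeleton with $Z_0=\{\mathbf 0\}$ and $Z_t=(\Lambda_{ht})^k$ for $t\ge1$. It simulates every $\theta$ with that sign vector, with $v_t$ being evaluation at $\theta$.

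There are at most $(\ell+1)^W$ monomials, so
$$|\Lambda_\ell|\le(2W^\ell+1)^{(\ell+1)^W}=2^{O(L^{W+1})}.$$
By Warren's bound, in the form of Goldberg & Jerrum (1995), $m\ge W$ real polynomials of degree at most $\ell$ in $W$ variables realize at most $(8e\ell m/W)^W$ sign vectors in $\{-1,0,1\}^m$. With $m=|\Lambda_\ell|^2$, both $|\mathcal F|$ and $\beta$ are at most $2^{O(L^{W+1})}$.

*Kind 4.* Let $Z_0=\{*\}$ and $Z_t=Z_{t-1}\times\mathrm{Pat}(Z_{t-1})^d$. A member of $\mathcal F$ is given by a linear order $\prec_{t,j}$ on $\mathrm{Pat}(Z_{t-1})$ for each $t\le L$ and $j\le d$. It sets $\delta_t(z,\Pi)=(z,\pi_1,\dots,\pi_d)$, where $\pi_j$ is the $\prec_{t,j}$-largest element of $\Pi$.

Given $\theta$, define $v_0(*)=\mathbf 0$ and, with $\mu_t$ from (1),
$$v_t(z,\pi_1,\dots,\pi_d)=U_t\big(v_{t-1}(z),\ (\mu_t(\pi_1)_1,\dots,\mu_t(\pi_d)_d)\big).$$
Let $\prec_{t,j}$ sort the patterns by the $j$-th coordinate of $\mu_t$. If $\mathbf x^{(t-1)}=v_{t-1}(z^{(t-1)})$ on all objects, then $\mu_t(\pi_j)_j$ is the $j$-th coordinate of $\max S^{(t)}(o)$. By induction, this skeleton simulates $\theta$.

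Put $a_t=q|Z_t|^\kappa\ge|\mathrm{Pat}(Z_t)|$. Then $a_0=q$ and $a_t\le a_{t-1}^{1+\kappa d}$, so all $a_t$ are at most $H=q^{(1+\kappa d)^L}$. Hence
$$\beta\le LH\,(H!)^{dL}\le\exp_3\big(CL\log_2(d+1)\big),\tag{2}$$
where $C$ depends only on the domain. The family $\mathcal F$ does not depend on $k$. □

### A.2 SHRINKING A STATE

We need two tools. The first says when atoms can be rewired without changing signatures. The second selects a small set of objects and atoms while keeping linear constraints.

#### A.2.1 REWIRING

Suppose that the objects of an input $I$ carry labels $\lambda(o)$ that determine their signatures in $I$. In this appendix, the *type* of an atom $p(o_1,\dots,o_{\kappa_p})$ is $(p,\lambda(o_1),\dots,\lambda(o_{\kappa_p}))$. A *port* is a pair $(\alpha,i)$ of a type and an argument index. An object *uses* this port once for each atom of type $\alpha$ having it as $i$-th argument.

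**Lemma 1 (Rewiring).** *Let $\tilde I$ be an input on a subset $\tilde{\mathcal O}$ of the objects, with the same labels. Suppose that*

- *(W1) the type of every atom of $\tilde I$ occurs in $I$, and*
- *(W2) each $o\in\tilde{\mathcal O}$ uses in $\tilde I$ every port that it uses in $I$.*

*Then each $o\in\tilde{\mathcal O}$ has the same signature in $\tilde I$ as in $I$.*

*Proof.* Fix a skeleton in $\mathcal F$, and assume by induction that $z^{(t-1)}$ agrees in both inputs on $\tilde{\mathcal O}$. These values are determined by the labels. The pattern that an atom contributes to an argument in layer $t$ therefore depends only on the port, in the same way in both inputs. So (W2) gives $\Pi^{(t)}(o)\subseteq\tilde\Pi^{(t)}(o)$.

Conversely, let $o$ use a port in $\tilde I$. By (W1), some $o'$ with $\lambda(o')=\lambda(o)$ uses it in $I$. Its pattern lies in $\Pi^{(t)}(o')$, which equals $\Pi^{(t)}(o)$ because the labels agree. The two pattern sets are thus equal, and so are the values $z^{(t)}(o)$. □

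#### A.2.2 SELECTION

The Steinitz lemma (Grinberg & Sevast'yanov, 1980) states that, for any norm on $\mathbb R^m$, finitely many vectors of norm at most $B$ with sum zero can be ordered so that all partial sums have norm at most $mB$.

**Lemma 2 (Selection).** *Let $X$ be finite, $K\subseteq X$, and $w:X\to\{-B,\dots,B\}^m$ with $B\ge1$. There is a set $Y$ with $K\subseteq Y\subseteq X$ and $|Y|\le(|K|+m)(2mB+1)^m$ such that $\sum_Yw$ and $\sum_Xw$ have the same sign in $\{-1,0,1\}$ in every coordinate.*

*Proof.* For each coordinate $j$ with sum $S_j\ne0$, add $|S_j|$ *tokens*, each carrying $-\operatorname{sgn}(S_j)$ times the $j$-th unit vector. The total is now zero, so we can partition all items into minimal nonempty blocks of sum zero.

Order a block by the Steinitz lemma for the maximum norm. Its nonempty prefixes have distinct sums, since otherwise the block would not be minimal. It thus has at most $(2mB+1)^m$ items.

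Take all blocks that meet $K$ and, for each $j$ with $S_j\neq0$, a block containing a token for $j$. Let $Y$ consist of their elements in $X$. The $j$-th coordinate of $\sum_Yw$ is $\operatorname{sgn}(S_j)$ times the number of tokens for $j$ that were taken, so it has the sign of $S_j$. □

#### A.2.3 THE CONSTRUCTION

Consider an example $(P,s)$ and an object $o_0$. We are given either two applicable actions with successors $s_1,s_2$, or no actions, in which case we put $s_1=s_2=s$.

For kind 1, let $\mathcal T$ be a finite set, independent of $L$, of affine forms with integer coefficients in $(\mathbf n(s),\mathbf n(s_1),\mathbf n(s_2))$. Each of the at most $A$ skeletons defines count vectors and thus gives a value to each form. For the other kinds, let $\mathcal T=\emptyset$.

**Lemma 3 (Shrinking).** *There is a state $\tilde s$ over a set $\tilde{\mathcal O}\subseteq\mathcal O$ containing $o_0$, with the same goal, such that*

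- *the given actions are applicable in $\tilde s$;*
- *$o_0$ keeps its signature; and*
- *each form in $\mathcal T$ keeps its sign under each skeleton.*

*We can achieve $|\tilde{\mathcal O}|\le2^{O(\beta)}$. Alternatively, we can make $\tilde s$ a $c$-reduct of $s$ with $|\tilde{\mathcal O}|\le2^{2^{O(\beta)}}$.*

*Proof.* **Labels.** Let $I,I_1,I_2$ be the inputs for $s,s_1,s_2$. The *named* objects are $o_0$, the constants of the domain, and the arguments of the goal and of the given actions. There are $O(1)$ of them. The label of an object records:

- its signatures in $I$, $I_1$ and $I_2$;
- for each position, how often it occupies that position in $I$, capped at $c+1$ (take $c=1$ for the first bound); and
- its name, if it is named.

There are $2^{O(\beta)}$ labels, types and ports.

**What rewiring achieves.** Suppose that $\tilde{\mathcal O}$ contains the named objects and that $\tilde I$ satisfies (W1) and (W2). Call an atom *named* if all its arguments are named. Such an atom is the only possible atom of its type, so $I$ and $\tilde I$ have the same named atoms. The goal copy is named, and by (W1) no other atom of a goal predicate occurs. Hence $\tilde I=\mathrm{Input}(\tilde s,g)$ for a state $\tilde s$, to which we give the nullary atoms of $s$.

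The given actions read and change only named and nullary atoms. They are therefore applicable in $\tilde s$, and they change $\tilde I$ exactly as they change $I$. The resulting inputs satisfy (W1) and (W2) with respect to $I_1$ and $I_2$. By Lemma 1, every object of $\tilde{\mathcal O}$ keeps all three signatures.

For each form and skeleton, write the old value as $e(\star)+\sum_{o\in\mathcal O}e(o)$. Here $\star$ is an extra item carrying the constant term, and $e(o)$ is the sum of the three coefficients selected by the final embeddings of $o$. The new value is $e(\star)+\sum_{o\in\tilde{\mathcal O}}e(o)$. We call these functions $e$ the *readout coordinates*. There are $O(1)$ of them, with entries of size $O(1)$.

**The first bound.** Apply Lemma 2 to $X=\mathcal O\cup\{\star\}$ and the readout coordinates. Let $K$ consist of $\star$, the named objects, and one object of each label that occurs. Put $\tilde{\mathcal O}=Y\cap\mathcal O$, so that $|\tilde{\mathcal O}|\le2^{O(\beta)}$.

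Let $\tilde I$ contain every atom over $\tilde{\mathcal O}$ whose type occurs in $I$. Then (W1) holds by construction, and (W2) holds because every label is represented.

**The second bound: selecting objects and atoms.** A *slot* is an atom together with an argument index. If $o$ uses a port $n$ times in $I$, *reserve* $\min(n,c)$ of the corresponding slots.

Let $X=\mathcal O\cup I\cup\{\star\}$. Use the readout coordinates, with entry $0$ on atoms, and one further coordinate for each port $(\alpha,i)$. In this coordinate, an object has as entry its number of reserved slots at the port, and an atom of type $\alpha$ whose $i$-th slot is reserved has entry $-1$. All other entries are $0$. Each port coordinate thus sums to zero over $X$.

Call a binary predicate a *stack predicate* if its atoms form disjoint directed paths in $s$. For each type $\alpha$ of such a predicate occurring in $I$, choose an atom of type $\alpha$ that is followed by the fewest atoms on its path. Let $\operatorname{dist}(\alpha)$ be that number, and let $u_\alpha$ be the second argument of the chosen atom.

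Let $K$ consist of $\star$, the named objects, all $u_\alpha$, and $c$ objects of each label, or all of them if there are fewer. Lemma 2 applies with $B=O(1)$ and $m,|K|\le2^{O(\beta)}$, and gives $|Y|\le2^{2^{O(\beta)}}$. Put $\tilde{\mathcal O}=Y\cap\mathcal O$ and $J=Y\cap I$.

**Refilling the slots.** The port coordinates still sum to zero over $Y$. At each port, the number of reserved slots in $J$ therefore equals the sum of the entries of the objects in $\tilde{\mathcal O}$. Refill these slots so that each object receives exactly its entry. Fill every unreserved slot of $J$ with any object of $\tilde{\mathcal O}$ that has the label of the former occupant. Merge duplicate atoms, and call the result $\tilde I$.

Types are unchanged, which gives (W1). Every object has a reserved slot at each port it used, which gives (W2). Condition (R1) holds because $J\subseteq I$. Condition (R3) holds by the choice of $K$, since a label determines which positions are occupied.

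For (R2), suppose that $o\in\tilde{\mathcal O}$ occupies $(p,i)$ exactly $n$ times in $I$, where $0\le n\le c$. So does every object with its label, and all those slots are reserved. Thus $o$ receives exactly $n$ slots at $(p,i)$ before merging, and at most $n$ afterwards. By (W2), it loses no position.

**Removing cycles.** Let $p$ be a stack predicate. By (R2), its atoms in $\tilde I$ form disjoint paths and cycles, where loops count as cycles. Suppose that $p(u,v)$ lies on a cycle, $p(u',v')$ lies on a path, and both have the same type. Replace them by $p(u,v')$ and $p(u',v)$. This splices the cycle into the path, and leaves unchanged how often each object uses each port. Repeat until no type occurs both on a cycle and on a path.

Suppose a cycle remains. Among the types on cycles, choose $\alpha$ with least $\operatorname{dist}(\alpha)$. By (W2), $u_\alpha$ has an incoming atom of type $\alpha$ in $\tilde I$, and this atom must lie on a cycle. So $u_\alpha$ has an outgoing $p$-atom in $\tilde I$, and by (R2) it has one in $I$. The type $\alpha'$ of the latter satisfies $\operatorname{dist}(\alpha')<\operatorname{dist}(\alpha)$. By (W2), the unique outgoing $p$-atom of $u_\alpha$ in $\tilde I$ also has type $\alpha'$. It lies on the same cycle, contradicting the choice of $\alpha$.

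Treating each stack predicate in this way gives (R4) and preserves the other conditions. □

### A.3 PROOFS OF THEOREMS 1 AND 3 AND COROLLARY 2

*Proof of Theorem 1.* For (a), take one example for each signature that occurs in $\mathcal Q$, and apply Proposition 1.

For (b) and (c), apply Lemma 3 to any object $o_0$ of any example, with no actions and $\mathcal T=\emptyset$. The new state is reachable in an instance of the class with objects $\tilde{\mathcal O}$. In (b) it is an initial state, and in (c) we use Definition 2. In this state, $o_0$ is a twin of the original object. □

*Proof of Theorem 3.* There are finitely many settings of the readout weights, and finitely many ways to declare each of its ReLUs active or inactive. For each combination, every preactivation and the logit are rational affine forms in the count vectors, because $\mathbf E$ is linear in $\mathbf n$. Let $\mathcal T$ contain:

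- these forms, for $(s,s_1)$ and for $(s,s_2)$;
- all differences of a logit form for $(s,s_1)$ and one for $(s,s_2)$;
- the coordinates of $\mathbf n(s_1)-\mathbf n(s)$ and $\mathbf n(s_2)-\mathbf n(s)$.

Multiply by a positive integer to clear denominators. The set $\mathcal T$ is finite and independent of $L$.

Suppose two choices give each form the same sign under each skeleton, and fix any weights. By induction over the layers of the readout, the same ReLUs are active for both choices. Their logits are then given by the same forms, so their outcomes agree.

There are at most $3^{A|\mathcal T|}=O(1)$ such sign vectors. One example for each vector that occurs proves (a). Parts (b) and (c) follow from Lemma 3 and Theorem 1, since $\beta=O(L)$. □

*Proof of Corollary 2.* For (a), match a choice in $\mathcal Q$ with a choice in $T$ that has the same outcome under all weights. The two networks agree on the latter and hence on the former.

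For (b), the same argument shows that a network that is correct on $T$ gives positive logits to the same transitions of $\mathcal Q$ as the correct network does. In a solvable non-goal state, its largest logit is therefore positive and belongs to a good transition. □

### A.4 PROOF OF THEOREM 2

We first let every object store $R+1$ bits, of which any one choice of weights has to read only two. We then let different weights check different digits of a counter. A twin must pass all these checks at once.

The domain has unary predicates $\mathsf{mark},\mathsf{first},\mathsf{one}$ and binary predicates $\mathsf{hub},\mathsf{left},\mathsf{right},\mathsf{has},\mathsf e_1,\dots,\mathsf e_{r+2}$, with $r=1$ outside kind 3. Its only action schema adds $\mathsf{mark}(o)$.

All messages below are nonnegative, and unused message coordinates are $0$, so a maximum over no neighbors is $0$. One layer can compute any Boolean function of an object's Boolean coordinates and of its set of patterns over these coordinates. Indeed, each atom sends the indicator vector of its pattern, the maximum is the indicator vector of the set, and a ReLU MLP can realize any function on a finite set. The size needed depends only on the domain and the number of coordinates.

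#### A.4.1 STORING BITS

We define properties $b_0(o),\dots,b_R(o)\in\{0,1\}$ of objects in arbitrary states, such that:

- (B1) For each $1\le j\le R$, there are weights and a layer $2\le t_j\le L-2$ at which two fixed coordinates equal $b_{j-1}(o)$ and $b_j(o)$, for every object of every state.
- (B2) In a state without $\mathsf{one}$, $\mathsf{has}$ or $\mathsf e_i$ atoms, the bits of all objects can be set arbitrarily by adding fresh objects and atoms of these predicates.

*Kind 1.* Let $y^{(1)}(o)=[\mathsf{one}(o)]$ and $y^{(t+1)}(o)=\max\{y^{(t)}(w):\mathsf e_1(o,w)\}$. A coordinate that is initially $0$ and afterwards $1$ identifies the first layer, and another coordinate stores the previous value of $y$. Put $b_j=y^{(j+2)}$, $t_j=j+2$ and $R=L-4$. For (B2), attach to each object a fresh outgoing $\mathsf e_1$-path with $R+1$ edges, and write the bits on it with $\mathsf{one}$.

For the other kinds, we define when an object *matches* an index $j\in\{0,\dots,R\}$. For suitable weights, this can be read from its embedding after $L-3$ layers. We also give a gadget whose root matches $j$ and no other index. Let $b_j(o)=1$ if $\mathsf{has}(o,w)$ holds for some $w$ that matches $j$. Two parallel copies of the test give (B1) with $t_j=L-2$. Attaching gadgets by $\mathsf{has}$ gives (B2), because the tests only follow $\mathsf e_i$-atoms forward.

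*Kind 2.* Let $n=L-3$ and $R=2^n-1$, and let $j_1,\dots,j_n$ be the binary digits of $j$. An object matches $j$ if it starts an $\mathsf e_1$-walk $w_n,\dots,w_1$ with $[\mathsf{one}(w_t)]=j_t$ for all $t$. Layer $t$ checks digit $j_t$ and, if $t>1$, that some successor passed the previous check. The gadget is a path spelling $j$.

*Kind 3.* Let $n=\lfloor(L-3)/r\rfloor$ and $R=2^{n^r}-1$. Write $m_i^{(t)}(w)=\max\{y^{(t)}(w'):\mathsf e_i(w,w')\}$, and set
$$y^{(t+1)}(w)=[\mathsf{one}(w)]+\sum_{i=1}^r2^{\,n^{i-1}}m_i^{(t)}(w).$$
An object matches $j$ if $y^{(L-3)}=j$. Since $y$ is always an integer, the indicator of a match is $\max(0,1-|y-j|)$, which three ReLUs compute.

The gadget is a tree on $\{0,\dots,n-1\}^r$, rooted at the origin. The parent of $x\neq0$ is obtained by decreasing its last nonzero coordinate, say the $i$-th, by one, and it points to $x$ by $\mathsf e_i$. Each node has at most one $\mathsf e_i$-child, and the depth is $r(n-1)<L-3$. The value at the root is therefore
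$$\sum_{x:\,\mathsf{one}(x)}2^{\,x_1+x_2n+\dots+x_rn^{r-1}},$$
which can be any integer from $0$ to $R$. Only the numerical weights depend on $L$ and $j$. The shape of the network does not.

*Kind 4.* With the same $m_i$, set
$$y^{(t+1)}=[\mathsf{one}]+\big(m_1^{(t)}+m_2^{(t)}\big)^2+m_1^{(t)}.$$
The map $(a,b)\mapsto(a+b)^2+a$ is injective on $\mathbb N^2$. Hence the full binary $\mathsf e_1,\mathsf e_2$-trees of depth $L-5$, with $\mathsf{one}$ allowed only at leaves, have pairwise different root values at layer $L-4$. Let $V$ be the set of these $\exp_2(L-5)$ values.

List the subsets of $V$ of size $|V|/2$ as $V_0,\dots,V_R$. Then $R+1\ge2^{|V|/2}\ge\exp_3(L-6)$. An object matches $j$ if all its $\mathsf e_3$-successors have $y^{(L-4)}\in V_j$. One layer tests this, using the indicator of the complement of $V_j$ as its message. The gadget has one $\mathsf e_3$-successor for each value in $V_j$, namely the root of the corresponding tree. It matches $j'$ exactly when $V_j\subseteq V_{j'}$, that is, when $j=j'$.

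#### A.4.2 FORCING MANY EXAMPLES AND OBJECTS

Call $o$ the *goal object* if the input contains $\mathsf{mark}_{g,f}(o)$. An example has at most one goal object, and we reserve a coordinate that identifies it from layer 1 on.

*Part (a).* By (B2), a goal object can carry any of $2^{R+1}$ bit strings. Its twin is again a goal object, and by (B1) it carries the same string. Different strings thus need different examples.

*The checks.* Call $u$ a *cell* if $\mathsf{hub}(u,o)$ holds for the goal object $o$. A coordinate identifies cells from layer 2 on. Call $v$ a *child* of $u$ if $\mathsf{left}(u,v)$ or $\mathsf{right}(u,v)$ holds. For $1\le j\le R$, a cell $u$ *passes check $j$* if:

1. $\mathsf{first}(u)$ implies $b_{j-1}(u)=b_j(u)=0$;
2. every child $v$ of $u$ is a cell, and $b_j(u)\ne b_j(v)$ holds exactly when $b_{j-1}(u)=1$ and $b_{j-1}(v)=0$;
3. if $j=1$, then $b_0(u)\ne b_0(v)$ for every child $v$;
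4. if $j=R$ and $b_R(u)=0$, then $u$ has a left child and a right child.

Extend the weights of (B1) to weights $\theta_j$ that evaluate check $j$ in layer $t_j+1$. In layer $t_j+2\le L$, an object *accepts* if it is the goal object, some $\mathsf{hub}$-predecessor satisfies $\mathsf{first}$, and all its $\mathsf{hub}$-predecessors pass. These are Boolean functions on a constant number of coordinates. They can be recomputed by the same rule in every layer, so they respect weight sharing, and one architecture accommodates all $\theta_j$ for all $L$.

*A state that passes.* Let $\operatorname{num}(u)=\sum_j2^jb_j(u)$. Take a goal object $o^*$ and a full binary tree of cells of depth $2^R$, with $\mathsf{first}$ at its root. By (B2), give the cells at depth $i$ the number $i$. Then $o^*$ accepts under every $\theta_j$.

*Part (b).* Any twin of $o^*$ also accepts under every $\theta_j$. In its state, some cell satisfies $\mathsf{first}$ and all cells pass all checks. By condition 1, some cell has number $0$. Conditions 2 and 3 describe binary increment, so by condition 4 each cell with number $i<2^R$ has a left and a right child with number $i+1$. The state therefore has more than $2^R$ objects.

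*Part (c).* Let $\mathcal Q$ consist of the instances in which each object occupies $(\mathsf{left},2)$ and $(\mathsf{right},2)$ at most once in total. The action preserves this condition, the class is 1-closed, and it contains the state above. In a twin's state from this class, distinct $\mathsf{left}$ and $\mathsf{right}$ atoms have distinct second arguments. For $i<2^R$, there are thus at least twice as many cells with number $i+1$ as with number $i$. This gives at least $2^{2^R}$ objects. □

### A.5 PROOF OF COROLLARY 1

Let $\mathsf e$ be the binary predicate. Let $G_0=\{\emptyset\}$, and let $G_{t+1}$ be the power set of $G_t$. Then $G_t\subseteq G_{t+1}$ and $|G_t|=\exp_t(1)$. Take the state on $G_L$ with $\mathsf e(x,y)$ whenever $y\in x$, and place the goal on an additional object.

By induction on $t$, distinct elements of $G_t$ have distinct round-$t$ colors. This is trivial for $t=0$. For $t\ge1$, their successor sets are distinct subsets of $G_{t-1}$, so they have different sets of patterns.

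Put $d=\exp_{L-4}(1)$ and use the family of kind 4. It serves all embedding dimensions, and it serves smaller message dimensions by padding with zeros. For large $L$, we have $CL\log_2(d+1)<d$. By (2), the number of signatures is then at most
$$\exp_4\big(CL\log_2(d+1)\big)<\exp_4(d)=|G_L|.$$
Two elements of $G_L$ therefore have the same signature. They have different round-$L$ colors, and by Proposition 1 they are twins. □
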